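\documentclass{amsart}
\usepackage{amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bN}{\mathbb{N}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\fin}{\mathrm{Fin}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\left\|#1\right\|}

\begin{document}

\title[Ces\`aro ideals and the turnpike property]{Ces\`aro ideals and the turnpike property in finite Markov games}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We study zero-sum Markov games with finitely many states and actions in which the payoff is the lower
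limit of the utilities along an ideal $\I$ on $\bN$. For every increasing-invariant ideal we prove that
the game has a value, and we describe completely how the value depends on such an ideal.
It is determined by which of finitely many ideals
$\C_p=\{A\colon\sum_n(\#(A\cap[1,n])/n)^p<\infty\}$ are contained in $\I$.
The exponents $p>1$ depend only on the game and are rational, and every rational exponent occurs.
As a consequence, under a Lyapunov-type condition, if nearly optimal trajectories converge to the turnpike
set along one increasing-invariant ideal, then there is a smallest increasing-invariant ideal with this property.
It is either the ideal of finite sets or $\C_p$ with $p$ rational.
\end{abstract}

\subjclass[2020]{Primary 40A35, 91A15; Secondary 49J99, 14P10}

\keywords{$\I$-convergence, increasing-invariant ideal, statistical convergence,
turnpike property, stochastic game, Ces\`aro sequence space}

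\maketitle

\section{Introduction}

A turnpike theorem says that good trajectories of a controlled system are close to a distinguished set
of states at all but a few moments of time; see \cite{Zas} for the history of the subject and its role in
economics. The word ``few'' can be given many meanings, and a natural way to fix one is to
choose an ideal of subsets of $\bN$.

For non-convex problems whose functional is a lower limit of utilities, Mamedov and Pehlivan \cite{MP}
proved a turnpike theorem for the ideal of sets of density zero. Leonetti and Caprio \cite{LC} and
Mammadov and Szuca \cite{MS} extended it to all ideals invariant under translations.
In these theorems the ideal is chosen in advance, and it is assumed that the turnpike level of utility
can be reached along it. This leaves two basic questions.
\emph{Which ideal does a given system require? Which ideals are required by some system?}

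For deterministic systems these questions can degenerate in two opposite ways.
If there are finitely many states, the ideal plays no role. Indeed, the complement of a member of a
translation invariant ideal contains arbitrarily long intervals, and on a long interval a trajectory closes a
cycle which can be repeated forever. If an arbitrary compact state space is allowed, every exceptional set
can be prescribed. The shift on $\{0,1\}^{\bN}$, which is used in \cite{MS} to separate statistical from
classical convergence, takes the indicator of $B$ to the zero sequence along such an ideal
exactly when $B$ belongs to it.

We show that both questions have a non-trivial and rigid answer when a finite system is steered against an
opponent, that is, in a zero-sum Markov (stochastic) game with finitely many states and actions.
We work with the increasing-invariant ideals of Kwela \cite{Kw}, in which membership depends monotonically
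on the counting function $A(n)=\#(A\cap[1,n])$. The ideals of finite sets, of sets of asymptotic or
logarithmic density zero, and of sets with a convergent sum of reciprocals are all of this kind.
The answer is given by a different family, namely
$$\C_p=\Big\{A\subset\bN\colon \sum_{n=1}^\infty\Big(\frac{A(n)}{n}\Big)^p<\infty\Big\},\qquad 1<p<\infty .$$
Our main result (Theorem~\ref{thm:main}) states that the value of the game exists for every
increasing-invariant ideal $\I$ and has the form
\begin{equation}\label{eq:profile}
c_0+\sum_{i\colon\,\C_{p_i}\subset\I}c_i ,
\end{equation}
where $p_1,\dots,p_k>1$ are rational, $c_1,\dots,c_k\ge0$, and none of these numbers depends on $\I$.
Conversely, every expression of this form is the value of some game (Theorem~\ref{thm:converse}).
Under a Lyapunov-type condition it follows that the increasing-invariant ideals with the turnpike
property, if there are any, have a least element. It is the ideal of finite sets or some $\C_p$ with
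rational $p$ (Theorem~\ref{thm:turnpike}). Thus the size of the exceptional set is described by an exact
series test. The finiteness of the game is essential for our method, and the results do not contain
the theorems of \cite{LC,MS}.

Turnpike theorems for Markov games with additive payoffs were obtained by Kolokoltsov and Yang \cite{KY}.
Games with the classical lower limit as the payoff were solved by Maitra and Sudderth \cite{MaS}; see also
de Alfaro and Majumdar \cite{dAM}. For a Borel ideal the existence of the value follows from Martin's
theorem \cite{Mar,MaS2}, which says nothing about its dependence on the ideal.
The closest earlier work known to us is that of Chatterjee and Ibsen-Jensen \cite{CI}. In our language they
treat the density zero ideal and two-valued utilities, and they find the states from which the higher
utility can be secured almost surely or with positive probability.
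Linear payoffs which are monotone in the partial sums, an additive counterpart of increasing invariance,
were recently studied by Neyman \cite{Ney}.

Our proof uses the algebraic approach of Bewley and Kohlberg \cite{BK}, and the idea of Blackwell and
Ferguson \cite{BF} and of Mertens and Neyman \cite{MN} to adjust a discount rate during the play.
Equations with several discount rates also appear in \cite{dAHM}. The new points are a two-parameter
equation whose Newton polygon contains the exponents $p_i$, and a pair of strategies which meet exactly
at the boundary of $\C_p$.

Section~\ref{sec:ideals} collects the facts on ideals that we need. Section~\ref{sec:problem} describes the game,
the assumptions and the basic example. The results are stated in Section~\ref{sec:main} and proved in
Section~\ref{sec:proofs}.

\section{Increasing-invariant ideals and Ces\`aro ideals}\label{sec:ideals}

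An \emph{ideal} is a family of subsets of $\bN=\{1,2,\dots\}$ which is closed under subsets and finite unions,
contains the family $\fin$ of finite sets, and does not contain $\bN$.

\subsection{$\I$-convergence and $\I$-cluster points}

Let $x=(x_n)$ be a sequence in a finite set $S$. Its \emph{$\I$-cluster set} is the non-empty set
$$\Gamma_\I(x)=\big\{\zeta\in S\colon \{n\colon x_n=\zeta\}\notin\I\big\}.$$
For $M\subset S$ we write $x\to_\I M$ if $\{n\colon x_n\notin M\}\in\I$, that is, if $\Gamma_\I(x)\subset M$.

\subsection{Increasing-invariant ideals}

\begin{definition}[\cite{Kw}]
An ideal $\I$ is \emph{increasing-invariant} if $A\in\I$ whenever $B\in\I$ and $A(n)\le B(n)$ for all $n$.
\end{definition}

\begin{example}
The following ideals are increasing-invariant; for (2) and (3) use summation by parts.
\begin{enumerate}
\item $\fin$, and $\Z_\alpha=\{A\colon A(n)=o(n^\alpha)\}$ for $0<\alpha\le1$. The ideal $\I_d=\Z_1$
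defines statistical convergence.
\item The summable ideals $\I_{1/n^\alpha}=\{A\colon\sum_{n\in A}n^{-\alpha}<\infty\}$ for $0<\alpha\le1$.
\item The ideal $\I_{log}=\{A\colon\sum_{l\in A,\,l\le n}1/l=o(\log n)\}$.
\end{enumerate}
The van der Waerden ideal, which also appears in \cite{MS}, is not increasing-invariant and is not covered
by our results.
\end{example}

The next lemma is essentially \cite[Prop.~2]{Kw}.

\begin{lemma}\label{le:domination}
Let $\I$ be increasing-invariant. If $B\in\I$ and $A(n)=O(B(n)+1)$, then $A\in\I$.
In particular, $\I$ is invariant under translations.
\end{lemma}

\begin{proof}
We may assume that $A=\{a_1<a_2<\cdots\}$ is infinite. Take an integer $K$ with $A(n)\le K(B(n)+1)$ for
all $n$, and put $A_r=\{a_{K(i+1)+r}\colon i\ge1\}$ for $0\le r<K$.
If $A_r(n)=i\ge1$, then $A(n)\ge K(i+1)$, so $B(n)\ge i$. Hence each $A_r$ is in $\I$, and these sets
cover all but finitely many elements of $A$.
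\end{proof}

\subsection{Ces\`aro ideals}

For $1<p<\infty$ the family $\C_p$ consists of the sets whose indicators belong to the Ces\`aro sequence
space $ces_p$. By Minkowski's inequality it is an ideal, and it is clearly increasing-invariant.
We call it a \emph{Ces\`aro ideal}, and we put $\C_1=\fin$.

Throughout the paper $q=p/(p-1)$ is the conjugate exponent, so that
$$(p-1)q=p,\qquad (p-1)(q-1)=1 .$$
We write $N_j=\bN\cap[2^j,2^{j+1})$ for $j\ge0$. The following description is a case of the blocking
technique of \cite{GE}.

\begin{lemma}\label{le:blocks}
Let $1<p<\infty$ and $y_j(A)=2^{-j/q}\,\#(A\cap N_j)$. Then $A\in\C_p$ if and only if $\sum_j y_j(A)^p<\infty$.
\end{lemma}

\begin{proof}
Write $y_j=y_j(A)$. Since $A(n)\ge\#(A\cap N_j)$ on $N_{j+1}$ and $A(n)\le\sum_{i\le j}\#(A\cap N_i)$ on $N_j$,
$$\sum_{n\in N_{j+1}}\Big(\frac{A(n)}n\Big)^p\ge4^{-p}y_j^p,\qquad
\sum_{n\in N_j}\Big(\frac{A(n)}n\Big)^p\le\Big(\sum_{i\le j}2^{-(j-i)/q}y_i\Big)^p .$$
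Convolution with a summable sequence maps $\ell^p$ into itself, and the lemma follows.
\end{proof}

A set with $A(n)\asymp n^\alpha$, $0<\alpha<1$, belongs to $\C_p$ if and only if $\alpha<1-1/p$.
Every $A\in\C_p$ with $p>1$ satisfies $A(n)=o(n^{1-1/p})$, because
$n\,(A(n)/2n)^p\le\sum_{l\ge n}(A(l)/l)^p\to0$. Therefore, for $1<p<p'<\infty$,
$$\fin=\C_1\subsetneq\C_p\subsetneq\C_{p'}\subset\I_{1/n}\subset\I_d\subset\I_{log}.$$
The same observations, together with a set for which $y_j(A)\sim1/j$, show that for $p>1$
\begin{equation}\label{eq:orders}
\C_p\subset\Z_\alpha\iff\alpha\ge1-\frac1p,\qquad\qquad
\C_p\subset\I_{1/n^\alpha}\iff\alpha>1-\frac1p .
\end{equation}

\section{The game problem and main assumptions}\label{sec:problem}

By a \emph{game} we always mean the following finite data: a finite set $S$ of states, finite non-empty sets
$U(\zeta)$, $V(\zeta)$ of actions for each $\zeta\in S$, transition probabilities $\pi(\cdot\,|\,\zeta,u,v)$ on $S$,
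and a utility function $\phi\colon S\to\bR$. We consider the problem
$$x_1=\zeta^0,\qquad x_{n+1}\sim\pi(\cdot\,|\,x_n,u_n,v_n),\quad u_n\in U(x_n),\ v_n\in V(x_n),\eqno(*)$$
$$J_\I(x)=\I\text{-}\liminf\phi(x_n)=\min_{\zeta\in\Gamma_\I(x)}\phi(\zeta)\ \to\ \max_u\min_v .\eqno(\I/{**})$$
The \emph{controller} chooses $u_n$ and the \emph{opponent} chooses $v_n$. A strategy of a player assigns a
probability distribution on the available actions to each history $(x_1,u_1,v_1,\dots,x_n)$.
Given the history, the two actions are drawn independently. We denote by $\F_n$ the $\sigma$-algebra generated
by this history, and by $\bE$ the expectation for a given pair of strategies.

We do not assume that $\I$ is Borel, so $J_\I$ need not be measurable. We therefore use inner and outer
expectations; for Borel ideals the next definition is the usual one.

\begin{definition}
A strategy of the controller \emph{guarantees} $r\in\bR$ if for every strategy of the opponent there is a
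bounded random variable $Y$ with $Y\le J_\I(x)$ almost surely and $\bE Y\ge r$.
For a strategy of the opponent both inequalities are reversed.
The number $r$ is the \emph{value} $\val_\I(\zeta^0)$ if for each $\eps>0$ the controller can guarantee
$r-\eps$ and the opponent can guarantee $r+\eps$. Such strategies are called \emph{$\eps$-optimal}.
\end{definition}

A number guaranteed by the controller cannot exceed a number guaranteed by the opponent. So the value is
unique, and it does not decrease when the ideal is enlarged.

The first two theorems below need no further assumptions. For the turnpike theorem we fix a non-empty
set $M^\star\subset S$ on which $\phi$ is equal to a constant $\phi^\star$, and we put
$D^\star=\{\zeta\in S\colon\phi(\zeta)\ge\phi^\star\}$. The following conditions are the game versions of
the conditions with the same labels in \cite{MS}.
\begin{itemize}
\item[$(\I/C2)$:] $\val_\I(\zeta^0)\ge\phi^\star$.
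\item[$(C3)$:] There is a function $P\colon S\to\bR$ such that
$$\sum_{\xi\in S}\pi(\xi\,|\,\zeta,u,v)P(\xi)\le P(\zeta)\quad\text{for all }\zeta\in D^\star,\ u\in U(\zeta),\ v\in V(\zeta),$$
and the inequality is strict when $\zeta\in D^\star\setminus M^\star$.
\end{itemize}
We do not impose condition $(C1)$ of \cite{MS}, which asks that $M^\star$ be a single point.

We say that the \emph{$\I$-turnpike property} holds if for every $\eta>0$ there is $\eps>0$ such that,
for every $\eps$-optimal strategy of the controller in $(*)$, $(\I/{**})$ and every strategy of the opponent,
$x\to_\I M^\star$ on an event of probability at least $1-\eta$.

\begin{example}\label{ex:game}
For integers $a>b\ge1$ we define a game $G(a,b)$ with deterministic transitions.
It has four states $\zeta^+,\zeta^-,\top,\bot$, of which $\top$ and $\bot$ are absorbing, and
$$\zeta^0=\zeta^+,\qquad\phi(\zeta^+)=\phi(\top)=1,\qquad\phi(\zeta^-)=\phi(\bot)=0 .$$
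\begin{itemize}
\item At $\zeta^+$ the players choose $u,v\in\{1,\dots,a\}$. The next state is $\zeta^-$ if $v=u$,
it is $\top$ if $v=u+1$, and it is $\zeta^+$ otherwise.
\item At $\zeta^-$ they choose $u,v\in\{1,\dots,b\}$. The next state is $\zeta^+$ if $u=v$,
it is $\bot$ if $u=v+1$, and it is $\zeta^-$ otherwise.
\end{itemize}
Condition $(C3)$ holds with $M^\star=D^\star=\{\zeta^+,\top\}$ and $P=0$.
We prove in Section~\ref{subsec:examples} that for every increasing-invariant ideal $\I$
\begin{equation}\label{eq:example}
\val_\I(\zeta^+)=\begin{cases}1&\text{if }\C_{a/(a-b)}\subset\I,\\0&\text{otherwise.}\end{cases}
\end{equation}
For instance, by \eqref{eq:orders} the game $G(2,1)$ has value $1$ for $\Z_{1/2}$ and value $0$ for
$\I_{1/n^{1/2}}$.
\end{example}

\section{Main results}\label{sec:main}

We begin with the dependence of the value on the ideal.

\begin{theorem}\label{thm:main}
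For every game there are an integer $k\ge0$, rational numbers $1=p_0<p_1<\dots<p_k$ and functions
$w_0\le w_1\le\dots\le w_k$ on $S$ with the following property.
For every increasing-invariant ideal $\I$ and every $\zeta^0\in S$ the problem $(*)$, $(\I/{**})$ has a value, and
$$\val_\I(\zeta^0)=w_i(\zeta^0),\quad\text{where $i$ is the largest index such that }\C_{p_i}\subset\I .$$
The numbers $w_i(\zeta)$ are algebraic over the field generated by the transition probabilities and the
values of $\phi$.
\end{theorem}

There are no other restrictions on this dependence.

\begin{theorem}\label{thm:converse}
Let $p_1,\dots,p_k>1$ be rational, $c_0\in\bR$ and $c_1,\dots,c_k\ge0$. There are a game and an initial state
whose value is given by \eqref{eq:profile} for every increasing-invariant ideal $\I$.
\end{theorem}

Hence two increasing-invariant ideals give the same value in all games if and only if they contain the same
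Ces\`aro ideals with rational exponents. We now state the turnpike theorem.

\begin{theorem}\label{thm:turnpike}
Suppose that a game satisfies $(C3)$, and fix $\zeta^0$.
\begin{enumerate}
\item For an increasing-invariant ideal $\I$, the $\I$-turnpike property is equivalent to $(\I/C2)$.
\item If it holds for at least one increasing-invariant ideal, then there is a rational $p\ge1$ such that
it holds for an increasing-invariant ideal $\I$ if and only if $\C_p\subset\I$.
\end{enumerate}
Every rational $p\ge1$ occurs in $(2)$ for some game with at most four states.
\end{theorem}

An exponent $p>1$ can occur only if $M^\star$ has at least two points. Indeed, let $M^\star=\{\zeta^\star\}$.
If some action of the controller keeps the system at $\zeta^\star$ against every action of the opponent, then
he can stay there after the first visit, and $p=1$. Otherwise the opponent can play uniformly at random.
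By the strong law for martingales, the moments spent outside $\zeta^\star$ then have positive lower density
almost surely, and no $\C_p$ has the turnpike property.

The next example shows that in Theorem~\ref{thm:main} increasing invariance cannot be weakened to
invariance under translations.

\begin{example}\label{ex:translation}
Let $W_j=\bN\cap[2^{2^j},2^{2^j}+2^j)$ for $j\ge1$, and let
$$\J=\{A\subset\bN\colon 2^{-j}\,\#(A\cap W_j)\to0\}.$$
This ideal is invariant under translations. The set $W=\bigcup_jW_j$ is not in $\J$, and $W(n)=O(\log n)$.
So $\J$ contains no $\C_p$ with $p>1$. Nevertheless $\val_\J(\zeta^+)=1$ in $G(a,b)$, as we check in
Section~\ref{subsec:examples}, whereas $\val_\fin(\zeta^+)=0$.
\end{example}

\subsection{Special cases}

At both ends of the scale Theorem~\ref{thm:main} shows that a guarantee can be improved at an arbitrarily
small cost.

\subsubsection*{Classical convergence}
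Every $\C_p$ with $p>1$ contains sets of polynomial growth. This gives the following gap.

\begin{corollary}\label{cor:classical}
Let $\I$ be an increasing-invariant ideal all of whose members satisfy $A(n)\le n^{o(1)}$.
Then $\val_\I=\val_\fin$ in every game.
\end{corollary}

\subsubsection*{Statistical convergence}
The ideal $\I_{1/n}$ contains all Ces\`aro ideals. Together with \eqref{eq:orders} this gives the first two
assertions of the next corollary. The third is proved in Section~\ref{subsec:examples}.

\begin{corollary}\label{cor:statistical}
In every game, all increasing-invariant ideals containing $\I_{1/n}$, in particular $\I_{1/n}$, $\I_d$ and
$\I_{log}$, give the same value. This value is already attained for $\Z_\alpha$ with some $\alpha<1$.
For the ideals containing $\I_{1/n}$ the controller has $\eps$-optimal strategies which depend only on $n$ and $x_n$.
\end{corollary}

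\section{Proofs}\label{sec:proofs}

In the proof of Theorem~\ref{thm:main} we may assume, after an increasing affine change of $\phi$ with rational
coefficients, that $0\le\phi\le1$. We use the maximum norm on $\bR^S$, and we write $r^+=\max(r,0)$.

\subsection{An auxiliary equation}

For $h\in\bR^S$ let $Th(\zeta)$ be the value in mixed strategies of the matrix game with entries
$$\sum_{\xi\in S}\pi(\xi\,|\,\zeta,u,v)h(\xi),\qquad u\in U(\zeta),\ v\in V(\zeta),$$
in which the controller maximizes. The operator $T$ is monotone and non-expansive, and it fixes the constants.
For $t,\lambda>0$ consider the equation
\begin{equation}\label{eq:aux}
Th-h=t\,(h-\phi)^+-\lambda\,(2-h).
\end{equation}
Informally, the controller is fined at the rate $t$ when the utility is below the level $h$,
and he receives a subsidy of order $\lambda$ at every step.

\begin{lemma}\label{le:aux}
Equation \eqref{eq:aux} has a unique solution $H_{t,\lambda}$, which is continuous in $(t,\lambda)$.
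If $h$ satisfies \eqref{eq:aux} with $\ge$ in place of $=$, then $h\le H_{t,\lambda}$; if it satisfies it
with $\le$, then $h\ge H_{t,\lambda}$. If $\lambda\le t$, then $0\le H_{t,\lambda}\le3/2$.
\end{lemma}

\begin{proof}
Put $\Phi h=h+t(h-\phi)^+-\lambda(2-h)$. In each coordinate $\Phi$ is an increasing piecewise linear
bijection with slopes at least $1+\lambda$. Hence $\Phi^{-1}T$ is a monotone contraction with ratio
$1/(1+\lambda)$, and it depends continuously on $(t,\lambda)$. Its fixed point is the solution of \eqref{eq:aux}.
If $Th\ge\Phi h$, the iterates of $h$ under $\Phi^{-1}T$ increase to the fixed point, and the other case is
symmetric. The bounds follow by comparison with the constants $0$ and $3/2$.
\end{proof}

In the next lemma $t^\infty$ means $0$.

\begin{lemma}\label{le:newton}
There are $\infty=q_0>q_1>\dots>q_k>q_{k+1}=1$, with $q_1,\dots,q_k$ rational, and $w_0,\dots,w_k\in\bR^S$
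such that for $0\le i\le k$
$$\lim_{\kappa\to0}\ \sup_{(t,\lambda)\in\Omega_i(\kappa)}\norm{H_{t,\lambda}-w_i}=0,$$
where, for $0<\kappa<1$,
$$\Omega_i(\kappa)=\big\{(t,\lambda)\colon 0<t<\kappa,\ \ t^{q_i}/\kappa<\lambda<\kappa\,t^{q_{i+1}}\big\}.$$
The coordinates of $w_i$ are algebraic over the field $\mathbb K$ generated by the values of $\pi$ and $\phi$.
\end{lemma}

\begin{proof}
Let $\zeta\in S$. The graph of $(t,\lambda)\mapsto H_{t,\lambda}(\zeta)$ is defined by a first-order formula
over the reals with coefficients in $\mathbb K$. By the Tarski--Seidenberg theorem (see \cite{BCR}) it is
a finite union of non-empty sets, each given by polynomial equations and strict inequalities over $\mathbb K$.
The graph has empty interior, so each of these systems contains a non-trivial equation. Multiplying these
equations, we obtain an identity
$$\sum_{(d,e)\in E_\zeta}R_{d,e}\big(H_{t,\lambda}(\zeta)\big)\,t^d\lambda^e=0\qquad(t,\lambda>0).$$
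Here $E_\zeta$ is a finite non-empty set of pairs of integers, and the $R_{d,e}$ are non-zero polynomials
over $\mathbb K$ which depend on $\zeta$.

Let $q_1>\dots>q_k$ be all the numbers $q>1$ such that, for some $\zeta$, the function $(d,e)\mapsto d+qe$ is
not injective on $E_\zeta$. There are finitely many of them, and they are rational.

Fix $i$ and $\zeta$. One and the same pair $(d,e)\in E_\zeta$ is the unique minimizer of $d+qe$ for all
$q\in(q_{i+1},q_i)$. Write any other pair of $E_\zeta$ as $(d+d',e+e')$, so that $d'+qe'>0$ on this interval.
We claim that $t^{d'}\lambda^{e'}\le\kappa$ on $\Omega_i(\kappa)$.
\begin{itemize}
\item If $e'=0$, then $d'\ge1$, and the claim follows from $t<\kappa$.
\item If $e'>0$, then $t^{d'}\lambda^{e'}\le\kappa^{e'}t^{d'+q_{i+1}e'}\le\kappa$.
\item If $e'<0$, then $q_i<\infty$ and $t^{d'}\lambda^{e'}\le\kappa^{-e'}t^{d'+q_ie'}\le\kappa$.
\end{itemize}
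On $\Omega_i(\kappa)$ we have $\lambda<t$, so $0\le H_{t,\lambda}\le3/2$ there. Dividing the identity by
$t^d\lambda^e$, we get $R_{d,e}(H_{t,\lambda}(\zeta))=O(\kappa)$ uniformly on $\Omega_i(\kappa)$.

The set $\Omega_i(\kappa)$ is non-empty, and it is convex in the coordinates $(\log t,\log\lambda)$.
So the closure of its image under $(t,\lambda)\mapsto H_{t,\lambda}(\zeta)$ is a compact interval.
These intervals decrease as $\kappa\to0$, and their intersection is an interval which consists of roots of $R_{d,e}$.
Hence they shrink to a single root, which we call $w_i(\zeta)$.
\end{proof}

The controller will use a curve $\lambda=ct^{q_i}$ near the lower boundary of $\Omega_i(\kappa)$, and the
opponent will use a curve $\lambda=ct^{q_{i+1}}$ near the upper boundary. We now study the play along one such curve.

\subsection{Stake rules}\label{subsec:stakes}

Fix a rational $q\ge1$ and a number $c>0$, with $c\le1$ if $q=1$. For small $t>0$ put
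$$h_t=H_{t,\,ct^q}.$$
Then $0\le h_t\le3/2$, and each coordinate of $h_t$ is a semialgebraic function of $t$.
By Puiseux's theorem (see \cite{BK,Ney2}), a bounded semialgebraic function is given for small $t>0$ by a
convergent power series in $t^\gamma$, where $1/\gamma$ is a positive integer.
Hence $h_0=\lim_{t\to0}h_t$ exists, and there are $\gamma\in(0,1]$, $L>0$ and $\bar t>0$ such that
\begin{equation}\label{eq:puiseux}
\norm{h_t-h_s}\le L\,|t^\gamma-s^\gamma|\qquad(0\le t,s\le\bar t\,).
\end{equation}
Put
$$F^-=\{\zeta\colon\phi(\zeta)<h_0(\zeta)\},\qquad F^+=\{\zeta\colon\phi(\zeta)\le h_0(\zeta)\}.$$
After decreasing $\bar t$ we find $\delta>0$ such that $h_t-\phi\ge\delta$ on $F^-$ and $h_t<\phi$ outside
$F^+$, for all $t\le\bar t$. Equation \eqref{eq:aux}, and its limit as $t\to0$, then give
\begin{equation}\label{eq:drift}
\delta t\,\one_{F^-}-2ct^q\ \le\ Th_t-h_t\ \le\ 2t\,\one_{F^+}-\frac c2\,t^q\qquad(0\le t\le\bar t\,).
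\end{equation}

A \emph{stake rule} is a sequence of functions $t_n=t_n(x_1,\dots,x_n)\in[0,\bar t\,]$.
A player \emph{follows} the rule if at step $n$ he uses an optimal mixed action in the matrix game which
defines $Th_{t_n}(x_n)$. We write
$$X_n=h_{t_n}(x_n),\qquad\Lambda_n=L\sum_{l<n}|t_{l+1}^\gamma-t_l^\gamma|,\qquad A^\pm=\{n\colon x_n\in F^\pm\}.$$
By \eqref{eq:puiseux}, $|X_{n+1}-h_{t_n}(x_{n+1})|\le\Lambda_{n+1}-\Lambda_n$. So if the controller follows the rule,
then against every strategy of the opponent
\begin{equation}\label{eq:sub}
\bE\big[X_{n+1}+\Lambda_{n+1}\,\big|\,\F_n\big]\ge X_n+\Lambda_n+\delta t_n\one_{A^-}(n)-2ct_n^q .
\end{equation}
If the opponent follows it, then against every strategy of the controller
\begin{equation}\label{eq:super}
\bE\big[X_{n+1}-\Lambda_{n+1}\,\big|\,\F_n\big]\le X_n-\Lambda_n+2t_n\one_{A^+}(n)-\frac c2\,t_n^q .
\end{equation}
We shall use two simple observations.
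\begin{itemize}
\item[(O1)] Suppose that $t_n\to0$ and $X_n\to Y$. Since $h_0$ takes finitely many values, $h_0(x_n)=Y$ for all large $n$.
Hence, up to finite sets,
$$A^-=\{n\colon\phi(x_n)<Y\},\qquad A^+=\{n\colon\phi(x_n)\le Y\}.$$
\item[(O2)] Suppose that $t_n=0$ for $n<2^{j_0}$, and that on each block $N_j$ with $j\ge j_0$ the stakes are at most
$2^{-j/q}$, are non-decreasing on an initial part of the block, and vanish on the rest. Then
$\Lambda_\infty\le2L\sum_{j\ge j_0}2^{-j\gamma/q}$, which tends to $0$ as $j_0\to\infty$.
\end{itemize}
Whenever we use (O2), we take $j_0\ge1$ so large that $2^{-j_0/q}\le\bar t$.

\subsection{The strategy of the controller}

\begin{lemma}\label{le:budget}
Suppose that a stake rule satisfies $t_1=0$ and $\Lambda_\infty+2c\sum_nt_n^q\le\eps$ on every trajectory.
If the controller follows it, then against every strategy of the opponent $X_n$ converges almost surely to a
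limit $Y$ with $\bE Y\ge h_0(\zeta^0)-\eps$, and $\sum_{n\in A^-}t_n<\infty$ almost surely.
\end{lemma}

\begin{proof}
The process $Z_n=X_n+\Lambda_n+2c\sum_{l<n}t_l^q$ is bounded, and by \eqref{eq:sub} we have
$\bE[Z_{n+1}-Z_n\,|\,\F_n]\ge\delta t_n\one_{A^-}(n)$. So $Z_n$ converges almost surely and
$\bE\sum_{n\in A^-}t_n<\infty$. The difference $Z_n-X_n$ is non-decreasing and at most $\eps$.
Hence $X_n$ converges, and $\bE Y\ge Z_1-\eps=h_0(\zeta^0)-\eps$.
\end{proof}

\begin{lemma}\label{le:controller}
Let $q>1$, $p=q/(q-1)$ and $\eps>0$. The controller has a strategy such that, against every strategy of the opponent,
there is a bounded random variable $Y$ with
$$\bE Y\ge h_0(\zeta^0)-\eps,\qquad\{n\colon\phi(x_n)<Y\}\in\C_p\quad\text{almost surely}.$$
\end{lemma}

\begin{proof}
Let $\eta\in(0,1)$ and $j_0$ be chosen below. For $j\ge j_0$ put
$$z_j=\min\{y_j(A^-),1\}^p,\qquad\Sigma_j=1+\sum_{j_0\le l<j}z_l .$$
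Let $t_n=0$ for $n<2^{j_0}$, and for $n\in N_j$ with $j\ge j_0$ let
$$t_n=\frac{\eta\,2^{-j/q}}{\Sigma_j}\,\min\big\{2^{-j/q}\,\#(A^-\cap[2^j,n]),\,1\big\}^{p-1}.$$
This number depends only on $x_1,\dots,x_n$, and the rule is of the type described in (O2).

Since $(p-1)q=p$, we have $\sum_{n\in N_j}t_n^q\le\eta^qz_j/\Sigma_j^q$. Also $\Sigma_{j+1}=\Sigma_j+z_j\le2\Sigma_j$. Therefore
$$\sum_nt_n^q\le(2\eta)^q\sum_{j\ge j_0}\frac{\Sigma_{j+1}-\Sigma_j}{\Sigma_{j+1}^q}
\le(2\eta)^q\int_1^\infty\frac{ds}{s^q}=\frac{(2\eta)^q}{q-1}.$$
So Lemma~\ref{le:budget} applies if $\eta$ is small and $j_0$ is large. It gives $Y$, and it shows that
$\sum_{n\in A^-}t_n<\infty$ almost surely.

On the other hand, comparing a sum with an integral, we get
$$\sum_{n\in A^-\cap N_j}t_n\ge\frac\eta{\Sigma_j}\int_0^{y_j(A^-)}\min\{s,1\}^{p-1}\,ds
\ge\frac{\eta z_j}{p\,\Sigma_j}\ge\frac\eta p\log\frac{\Sigma_{j+1}}{\Sigma_j}.$$
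Thus almost surely $(\Sigma_j)$ is bounded, that is, $\sum_jz_j<\infty$. Then $\sum_jy_j(A^-)^p<\infty$, and
$A^-\in\C_p$ by Lemma~\ref{le:blocks}. It remains to apply (O1).
\end{proof}

\subsection{The strategy of the opponent}

The opponent has to match a prescribed set $B\in\C_p$. In each block he raises the stake until he has collected
a quota of visits to $F^+$. Each increase is paid for by the negative term of \eqref{eq:super}.
Since $q>1$, this is enough to bring the stake to its maximum within half of the block.

\begin{lemma}\label{le:opponent}
Let $q>1$, $p=q/(q-1)$, $B\in\C_p$ and $\eps>0$. The opponent has a strategy such that, against every strategy
of the controller, there is a bounded random variable $Y$ with $\bE Y\le h_0(\zeta^0)+\eps$, for which the set
$A=\{n\colon\phi(x_n)\le Y\}$ almost surely satisfies $B(n)\le A(n)+O(1)$.
\end{lemma}

\begin{proof}
{\bf 1.} Put $m_j=1+\#(B\cap N_{j+1})$ and $y_j=2^{-j/q}m_j$. By Lemma~\ref{le:blocks}, $\sum_jy_j^p<\infty$.
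Choose $K\ge1$ such that
$$\frac{8K^{1-q}}{c\,(1-2^{1-q})}\le\frac14 .$$
Then choose $j_0$ such that $Ky_j^{p-1}\le1$ and $1+pj\le2^{j-2}$ for all $j\ge j_0$, and
\begin{equation}\label{eq:j0}
2L\sum_{j\ge j_0}2^{-j\gamma/q}+2K\sum_{j\ge j_0}y_j^p\le\eps .
\end{equation}
For $j\ge j_0$ define a non-decreasing sequence $\theta_l=\theta_l^{(j)}$, $l\ge0$, by
$$\theta_0=Ky_j^{p-1}2^{-j/q},\qquad\theta_{l+1}=\min\Big\{\theta_l+\frac{c}{8m_j}\,\theta_l^q,\ 2^{-j/q}\Big\}.$$
Using $(p-1)(q-1)=1$, we find that
\begin{equation}\label{eq:theta0}
m_j\theta_0=Ky_j^p,\qquad m_j\theta_0^{1-q}=K^{1-q}2^j .
\end{equation}
Let $t_n=0$ for $n<2^{j_0}$, and for $n\in N_j$ with $j\ge j_0$ let
$$t_n=\begin{cases}\theta^{(j)}_{n-2^j}&\text{if }\#(A^+\cap[2^j,n))<m_j,\\0&\text{otherwise.}\end{cases}$$
This rule is of the type described in (O2). The opponent follows it.

\medskip
{\bf 2.} We show that for $j\ge j_0$
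\begin{equation}\label{eq:failure}
\#(A^+\cap N_j)<m_j\quad\Longrightarrow\quad\sum_{n\in N_j}t_n^q\ge\frac12 .
\end{equation}
Let us count the indices $l$ with $\theta_l<2^{-j/q}$. Fix an integer $r\ge0$.
Consecutive such terms in the interval $[2^r\theta_0,2^{r+1}\theta_0)$ differ by at least
$c(2^r\theta_0)^q/(8m_j)$. By \eqref{eq:theta0}, their number is at most
$$1+\frac{8m_j}c\,(2^r\theta_0)^{1-q}=1+\frac{8K^{1-q}}c\,2^{r(1-q)}\,2^j .$$
Only the values of $r$ with $2^rKy_j^{p-1}<1$ matter. Since $y_j\ge2^{-j/q}$, there are at most $1+pj$ of them.
By the choice of $K$ and $j_0$, the total number of indices is at most $1+pj+2^{j-2}\le2^{j-1}$.

If $\#(A^+\cap N_j)<m_j$, then the stake is never switched off in $N_j$. So it equals $2^{-j/q}$ at
$2^{j-1}$ or more steps, and \eqref{eq:failure} follows.

\medskip
{\bf 3.} Consider a non-empty initial part of $N_j$, and let $2^j+l$ be its last element with a positive stake.
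At most $m_j$ elements of $A^+$ in this part carry a positive stake. So the sum of $2t_n\one_{A^+}(n)$ over this part is at most
$$2m_j\theta_l\le2m_j\theta_0+\frac c4\sum_{l'<l}\theta_{l'}^q=2Ky_j^p+\frac c4\sum_{2^j\le n<2^j+l}t_n^q .$$
Adding these estimates over the blocks and using (O2) and \eqref{eq:j0}, we obtain for every $n$
\begin{equation}\label{eq:payments}
\Lambda_n+\sum_{l<n}2t_l\one_{A^+}(l)\le\eps+\frac c4\sum_{l<n}t_l^q .
\end{equation}

\medskip
{\bf 4.} By \eqref{eq:super}, the process
$$Z_n=X_n-\Lambda_n-\sum_{l<n}2t_l\one_{A^+}(l)+\frac c2\sum_{l<n}t_l^q$$
is a supermartingale with $Z_1=h_0(\zeta^0)$. By \eqref{eq:payments},
$$Z_n\ge X_n-\eps+\frac c4\sum_{l<n}t_l^q\ge-\eps .$$
Hence almost surely $Z_n$ has a finite limit and $\sum_lt_l^q<\infty$. The left side of \eqref{eq:payments}
then converges too, so $X_n$ converges to some $Y$. By bounded convergence,
$\bE Y=\lim\bE X_n\le h_0(\zeta^0)+\eps$.

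Since $\sum_lt_l^q<\infty$, implication \eqref{eq:failure} shows that $\#(A^+\cap N_j)\ge\#(B\cap N_{j+1})$ for
all large $j$. For $n\in N_{j+1}$ this gives
$$B(n)\le\sum_{l\le j+1}\#(B\cap N_l)\le\sum_{l\le j}\#(A^+\cap N_l)+O(1)\le A^+(n)+O(1).$$
It remains to apply (O1).
\end{proof}

For $q=1$ we use a form of the Mertens--Neyman strategy \cite{MN}.

\begin{lemma}\label{le:linear}
Let $q=1$ and $\eps>0$. The opponent has a strategy such that, against every strategy of the controller,
there is a bounded random variable $Y$ with $\bE Y\le h_0(\zeta^0)+\eps$, for which the set
$A=\{n\colon\phi(x_n)\le Y\}$ almost surely satisfies $A(n)\ge cn/8-O(1)$.
\end{lemma}

\begin{proof}
Take a large number $s_1$ and put
$$s_{n+1}=\max\Big\{s_1,\ s_n+2\cdot\one_{A^+}(n)-\frac c4\Big\},\qquad t_n=s_n^{-1-\gamma},\qquad\Psi(s)=\frac{s^{-\gamma}}\gamma .$$
The opponent follows this rule. Since $|s_{n+1}-s_n|\le2$ and $\Psi'(s_n)=-t_n$, Taylor's formula gives
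$$\Psi(s_{n+1})-\Psi(s_n)\le-t_n\Big(2\cdot\one_{A^+}(n)-\frac c4\Big)+O\big(t_ns_n^{-1}\big),\qquad
\Lambda_{n+1}-\Lambda_n=O\big(t_ns_n^{-\gamma^2}\big),$$
with constants which depend only on $\gamma$ and $L$. For large $s_1$ the two error terms add up to at most $ct_n/8$.
By \eqref{eq:super}, the bounded process $Z_n=X_n+\Psi(s_n)$ then satisfies
$$\bE[Z_{n+1}-Z_n\,|\,\F_n]\le-\frac c8\,t_n .$$
So almost surely $Z_n$ converges to some $Y$ and $\sum_nt_n<\infty$. In particular $s_n\to\infty$ and $X_n\to Y$.
Moreover $\bE Y\le h_{t_1}(\zeta^0)+\Psi(s_1)\le h_0(\zeta^0)+\eps$ if $s_1$ is large.

As $s_n\to\infty$, from some moment on $s_{n+1}-s_n=2\cdot\one_{A^+}(n)-c/4$.
Hence $2A^+(n)-cn/4$ is bounded from below, and (O1) completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Take $q_i$ and $w_i$ from Lemma~\ref{le:newton}. Put $p_0=1$ and $p_i=q_i/(q_i-1)$ for $1\le i\le k$.
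Let $\I$ be increasing-invariant, let $i$ be the largest index with $\C_{p_i}\subset\I$, and let $\eps>0$.
Choose $\kappa\in(0,1)$ such that $\norm{H_{t,\lambda}-w_i}\le\eps$ on $\Omega_i(\kappa)$.

\medskip
{\bf 1.} \emph{The controller can guarantee $w_i(\zeta^0)-2\eps$.}
Suppose first that $i\ge1$. Take $q=q_i$ and $c=2/\kappa$. For small $t$ the point $(t,ct^q)$ lies in
$\Omega_i(\kappa)$, so $\norm{h_0-w_i}\le\eps$. Under the strategy of Lemma~\ref{le:controller}, almost surely
$\{n\colon\phi(x_n)<Y\}\in\C_{p_i}\subset\I$. Hence $J_\I(x)\ge Y$, and $\bE Y\ge w_i(\zeta^0)-2\eps$.

Now let $i=0$. Fix $t\in(0,\kappa)$, and let $h$ be a limit point of $H_{t,\lambda}$ as $\lambda\to0$.
Then $\norm{h-w_0}\le\eps$ and $Th-h=t(h-\phi)^+$. Let the controller always play optimally in the matrix game
which defines $Th(x_n)$. Then $h(x_n)$ is a bounded submartingale, its limit $Y$ satisfies $\bE Y\ge h(\zeta^0)$, and
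$\sum_n(h-\phi)^+(x_n)<\infty$ almost surely. Since $S$ is finite, $\phi(x_n)\ge h(x_n)=Y$ for all large $n$.
Again $J_\I(x)\ge Y$.

\medskip
{\bf 2.} \emph{The opponent can guarantee $w_i(\zeta^0)+2\eps$.}
Take $q=q_{i+1}$ and $c=\kappa/2$. For small $t$ the point $(t,ct^q)$ lies in $\Omega_i(\kappa)$, so
$\norm{h_0-w_i}\le\eps$. If $i<k$, choose $B\in\C_{p_{i+1}}\setminus\I$ and use Lemma~\ref{le:opponent}.
If $i=k$, put $B=\bN$ and use Lemma~\ref{le:linear}.
In both cases $\bE Y\le w_i(\zeta^0)+2\eps$, and almost surely the set $A=\{n\colon\phi(x_n)\le Y\}$ satisfies
$B(n)=O(A(n)+1)$. Since $B\notin\I$, Lemma~\ref{le:domination} gives $A\notin\I$.
So some state $\zeta$ with $\phi(\zeta)\le Y$ belongs to $\Gamma_\I(x)$, and $J_\I(x)\le Y$.

\medskip
Thus $\val_\I=w_i$. In particular $w_i=\val_{\C_{p_i}}$, whence $w_0\le\dots\le w_k$.
The algebraicity of these functions is part of Lemma~\ref{le:newton}. \qed

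\subsection{The examples, Theorem~\ref{thm:converse} and Corollary~\ref{cor:statistical}}\label{subsec:examples}

If $q_{i+1}<q<q_i$, then for every $\kappa$ the point $(t,t^q)$ lies in $\Omega_i(\kappa)$ when $t$ is small.
So the proof above gives the formula
\begin{equation}\label{eq:formula}
\val_{\C_p}=\lim_{t\to0}H_{t,\,t^{p/(p-1)}}\qquad\text{for all }p>1\text{ other than }p_1,\dots,p_k .
\end{equation}

\begin{proof}[Proof of \eqref{eq:example}]
Let $0<\alpha\le\beta$ and $\rho=\alpha/\beta$. Denote by $-\omega_m(\alpha,\beta)$ the value of the $m\times m$
matrix game with entries $-\alpha$ at $(u,u)$, entries $\beta$ at $(u,u+1)$, and zeros elsewhere.
If the rows get the weights $\rho^{m-u}$, the first column yields $-\alpha\rho^{m-1}$ and the other columns yield $0$.
If the columns get the weights $(\rho/2)^{v-1}$, every row yields at most $-\frac\alpha2(\rho/2)^{m-1}$.
The first system of weights has sum at least $1$, and the second has sum at most $2$. Hence
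$$2^{-m-1}\alpha\rho^{m-1}\le\omega_m(\alpha,\beta)\le\alpha\rho^{m-1}.$$

Fix $r\in(0,1)$ and $\sigma>0$. In the game $G(a,b)$ consider a function $h$ with $h(\zeta^+)=r$ and
$h(\zeta^-)=r-t^\sigma$, whose values $h(\bot)<r<h(\top)$ do not depend on $t$.
At $\zeta^+$ the matrix of increments of $h$ has the form above, and at $\zeta^-$ it is the negative transpose of
such a matrix. So, as $t\to0$,
$$-(Th-h)(\zeta^+)\asymp t^{a\sigma},\qquad(Th-h)(\zeta^-)\asymp t^{b\sigma},$$
while $Th-h=0$ at $\top$ and $\bot$. Let $\lambda=t^q$ with $q>1$. The right side of \eqref{eq:aux} equals
$-(2-r)t^q$ at $\zeta^+$, and it is asymptotic to $rt$ at $\zeta^-$.

If $q<a/b$, choose $\sigma$ with $q/a<\sigma<1/b$, and put $h(\top)=1$, $h(\bot)=0$.
For small $t$ the function $h$ satisfies \eqref{eq:aux} with $\ge$ at all four states.
By Lemma~\ref{le:aux}, $H_{t,t^q}(\zeta^+)\ge r$.

If $q>a/b$, choose $\sigma$ with $1/b<\sigma<q/a$, and put $h(\top)=3/2$, $h(\bot)=r/2$.
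For small $t$ the function $h$ satisfies \eqref{eq:aux} with $\le$ at all four states. So $H_{t,t^q}(\zeta^+)\le r$.

The number $r\in(0,1)$ is arbitrary, and $q<a/b$ means that $p>a/(a-b)$. By \eqref{eq:formula}, apart from
finitely many $p$, the number $\val_{\C_p}(\zeta^+)$ equals $1$ for $p>a/(a-b)$ and $0$ for $p<a/(a-b)$.
By Theorem~\ref{thm:main} it is a step function of $p$, continuous from the right, with jumps only at the points $p_i$.
Hence $a/(a-b)=p_{i_0}$ for some $i_0$, and $w_i(\zeta^+)$ equals $0$ for $i<i_0$ and $1$ for $i\ge i_0$.
This is \eqref{eq:example}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
Let $C=c_1+\dots+c_k$. If $C=0$, take a game with one state. Otherwise write $p_i=a_i/(a_i-b_i)$ with integers
$a_i>b_i\ge1$, and take disjoint copies of the games $G(a_i,b_i)$. Add an initial state which moves with
probability $c_i/C$ to the state $\zeta^+$ of the $i$-th copy, and replace $\phi$ by $c_0+C\phi$.
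The additional step does not change $J_\I$, because $\I$ is invariant under translations.
By \eqref{eq:example}, the value is \eqref{eq:profile}.
\end{proof}

\begin{proof}[Proof of the remaining claims in Corollary~\ref{cor:statistical} and Example~\ref{ex:translation}]
If $k=0$, the strategy of the controller in the proof of Theorem~\ref{thm:main} depends only on $x_n$.
Let $k\ge1$. Take $q=q_k$, and take $c$ so large that $\norm{h_0-w_k}\le\eps$.

The rule $t_n=1/n$ for $n\ge n_0$, with $t_n=0$ for $n<n_0$, satisfies the hypothesis of Lemma~\ref{le:budget} if
$n_0$ is large. The resulting strategy depends only on $n$ and $x_n$, and it gives $A^-\in\I_{1/n}$ almost surely.
By (O1) it guarantees $w_k(\zeta^0)-2\eps$ for every ideal containing $\I_{1/n}$.

For Example~\ref{ex:translation}, fix $\beta\in(1/q,1)$. Put $t_n=2^{-j\beta}$ for $n\in W_j$ with $j\ge j_0$, and
$t_n=0$ elsewhere. Lemma~\ref{le:budget} applies for large $j_0$, and it gives
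$\sum_j2^{-j\beta}\,\#(A^-\cap W_j)<\infty$ almost surely. So $A^-\in\J$, and by (O1) the controller guarantees
$w_k(\zeta^+)-2\eps=1-2\eps$ for the ideal $\J$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:turnpike}}

After adding a constant we may assume that $P>0$. Since the game is finite, there are $\delta,K>0$ such that, for any
pair of strategies,
$$\bE[P(x_{n+1})\,|\,\F_n]\le P(x_n)\cdot
\begin{cases}1&\text{if }x_n\in M^\star,\\e^{-\delta}&\text{if }x_n\in D^\star\setminus M^\star,\\e^{K}&\text{if }x_n\notin D^\star.\end{cases}$$
Put $A=\{n\colon x_n\in D^\star\setminus M^\star\}$ and $B=\{n\colon x_n\notin D^\star\}$. Then
$$P(x_n)\exp\big(\delta A(n-1)-KB(n-1)\big)$$
is a non-negative supermartingale, so it is almost surely bounded. Thus $A(n)=O(B(n)+1)$ almost surely.

Let $\I$ be increasing-invariant. If $J_\I(x)\ge\phi^\star$, then $B\in\I$, and by Lemma~\ref{le:domination} also $A\in\I$.
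So almost surely
\begin{equation}\label{eq:equiv}
J_\I(x)\ge\phi^\star\iff x\to_\I M^\star\iff J_\I(x)=\phi^\star .
\end{equation}
In particular $J_\I(x)\le\phi^\star$ almost surely.

Assume $(\I/C2)$, and choose $\Delta>0$ such that $\phi$ takes no value in $(\phi^\star-\Delta,\phi^\star)$.
For an $\eps$-optimal strategy of the controller and any strategy of the opponent, there is $Y$ with
$Y\le J_\I(x)\le\phi^\star$ and $\bE Y\ge\phi^\star-\eps$. By Markov's inequality, $Y>\phi^\star-\Delta$ with
probability at least $1-\eps/\Delta$. On this event $J_\I(x)\ge\phi^\star$, so $x\to_\I M^\star$ by \eqref{eq:equiv}.
This is the $\I$-turnpike property.

Conversely, assume the $\I$-turnpike property. By Theorem~\ref{thm:main}, $\eps$-optimal strategies exist.
So for every $\eta>0$ the controller can ensure that $J_\I(x)=\phi^\star$ on an event of probability at least $1-\eta$.
He thereby guarantees $\phi^\star-\eta(\phi^\star-\min\phi)$, and $(\I/C2)$ follows. This proves (1).

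For (2), let $i$ be the least index with $w_i(\zeta^0)\ge\phi^\star$. It exists by (1) and Theorem~\ref{thm:main},
and by the same theorem $(\I/C2)$ holds exactly when $\C_{p_i}\subset\I$.
Finally, $p=1$ occurs for a game with one state, and by \eqref{eq:example} every rational $p>1$ occurs for one of
the games $G(a,b)$. \qed

\end{document}
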